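# A Backward Stable Simplex Method in Logarithmic Precision for Every Pricing Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact and verified linear programming solvers leave most of their work to a floating-point simplex method. The known guarantees for that method require a precision that depends on the conditioning of the bases it meets. We show that this dependence can be removed. We give a deterministic primal simplex method with three safeguards: a Harris-type ratio test, a penalty on slightly infeasible basic variables, and a repair step for ill-conditioned bases. For a problem with $n$ variables, a bound $R$ on the size of its solutions and a tolerance $\delta$, a precision of $O(\log(nR/\delta))$ bits suffices. Under every rule for choosing the entering variable, the method stops after $O(n^2R^2/\delta^4)$ pivots and forms only bases whose condition number is polynomial in $nR/\delta$. Its output is the exact optimal basic solution of a problem with the same matrix, whose right-hand side and costs are within $\delta$ of the input. Neither nondegeneracy nor a bound on any condition number is assumed. We derive a $\delta$-complete procedure whose precision is fixed in advance and which needs no rational factorization. In contrast, reproducing the exact pivot sequence can require $\Omega(n)$ bits.

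## 1 Introduction

Solvers for linear programming (LP) run the simplex method in floating-point arithmetic and control rounding errors with tolerances. Tools that need a trustworthy answer, such as SMT solvers and exact LP solvers, can check the resulting basis in rational arithmetic and start again at a higher precision if the check fails. This scheme raises a basic question: how many bits does the simplex method need to meet a given tolerance?

For linear systems the answer is classical. Householder QR solves a nearby system exactly, and the precision it needs depends only on the dimension and the permitted backward error [13]. For the simplex method, stable linear algebra is not enough. Its decisions depend on the signs of computed quantities, and at an ill-conditioned basis those signs can be wrong. The method may then lose feasibility, reach a singular basis, or cycle. Such bases occur even when the matrix has only a few distinct, well-scaled entries (Section 6).

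**Related Work.** Bartels [3] analyzed the rounding errors of the basis updates. Ogryczak [20] showed that stable updates do not make the simplex method as a whole backward stable. Harris's ratio test [12] and the EXPAND procedure [9] spend the feasibility tolerance on larger pivots and positive steps, but EXPAND can cycle [11]. Fletcher [7] guarantees termination in the presence of rounding errors, without an accuracy bound that is independent of conditioning. Interior-point methods have finite-precision analyses in terms of condition numbers, for example [5].

Gleixner and Steffy [10] treat the floating-point solver as an oracle. Eifler, Nicolas-Thouvenin and Gleixner [6] noted that precision boosting lacked a convergence proof. Our starting point is the work of Casablanca, Sidaway, Soudjani and Zuliani [4] on this gap. They show that each instance admits a tolerance and a precision at which Bland's rule makes the same decisions as in exact arithmetic. Their thresholds are minima over all bases. They report knowing no efficiently computable nontrivial bounds for them, and so enumerate pairs of tolerances and precisions.

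In exact arithmetic, Bach, Black, Huiberts and Kafer [2] use tolerances to bound the expected number of pivots of the shadow vertex rule under random perturbations. Their dependence on the tolerance is much better than ours. Kitahara and Mizuno [15] bound the number of distinct vertices visited under any pricing rule, in terms of the smallest nonzero entries of basic solutions and reduced costs. These entries can be exponentially small.

**Contributions.** To our knowledge, we give the first simplex method that provably terminates with a small backward error at a precision independent of all condition numbers. The method is deterministic, and the guarantee holds for every pricing rule (Theorem 1). For an arbitrary LP with entries in $[-1,1]$, the precision depends only on the dimensions and on $\delta$ (Theorem 3). For problems with bounded variables we obtain exactly checkable certificates (Theorem 2). Finally, the requirement in [4] that the exact path be reproduced can cost exponentially more bits (Proposition 1).

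The main idea is to add the logarithm of the basis determinant to the measure of progress. With a Harris-type ratio test, a pivot element of size $p$ gives a step of length at least proportional to $1/p$. It also multiplies the determinant by $p$. Thus a small pivot improves the objective, while a large pivot increases the determinant, which is bounded above. A suitable combination of the two changes by at most
$$1-\frac3p-\ln p\;\le\;-\ln 3$$
in every iteration. This fixed margin absorbs the rounding errors, provided the basis is well conditioned. We then show that an ill-conditioned basis can be repaired without losing either kind of progress.

## 2 Preliminaries

**Notation.** We write $a_j$ for the $j$-th column of $A$, $e_j$ for a unit vector and $\mathbf 1$ for the all-ones vector. We set $x^+=\max(x,0)$ and $x^-=\max(-x,0)$ componentwise. The Frobenius norm is $\|\cdot\|_F$. A basis is an index set $\mathcal B$ whose columns form a nonsingular matrix $B$. The rows of $B^{-1}$ are indexed by $\mathcal B$, and vectors indexed by $\mathcal B$ are extended by zeros when needed. A hat marks a computed quantity.

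### 2.1 Linear Programs and Nearby Problems

We consider
$$\min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad A\in\mathbb R^{m\times n}, \tag{1}$$
and fix $0<\delta\le1/2$. A basis is *feasible within $\delta$* if it is feasible for some right-hand side $b'$ with $\|b'-b\|_\infty\le\delta$.

Sections 2–4 use the following assumption, which Section 5 removes.

**Assumption 1.** The entries of $A$ and $c$ lie in $[-1,1]$, $n>m$, $A$ contains the identity matrix, and $b\ge0$. Let $x^0$ be the basic solution of the identity basis. A number $R\ge1$ is given such that
$$\|Ax-b\|_\infty\le\delta,\quad x\ge-\delta\mathbf 1,\quad c^Tx\le c^Tx^0+1\quad\Longrightarrow\quad\|x\|_1\le R. \tag{2}$$

By Hadamard's inequality, every basis satisfies $\ln|\det B|\le n^2$.

### 2.2 Floating-Point Arithmetic

As in [4], we use the standard model: rounding an input or performing an operation causes a relative error of at most $\epsilon$, and there is no overflow or underflow. The base is two.

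Let $\Gamma=nR/\delta\ge4$. A quantity is *polynomially bounded* if its absolute value is at most $\Gamma^{O(1)}$. We write $O^*(\epsilon)$ for a quantity of norm at most $\Gamma^{O(1)}\epsilon$. All these exponents are absolute constants. They do not depend on the instance, the iteration or $\epsilon$.

Linear systems are solved by Householder QR. The computed solution solves a system whose matrix and right-hand side have normwise relative errors $\mathrm{poly}(n)\,\epsilon$ [13, Theorem 19.5]. Hence, if the matrix, its inverse and the right-hand side have polynomially bounded norms, the solution has error $O^*(\epsilon)$. The same holds for sums and products of polynomially bounded matrices. These estimates include the rounding of the input.

We always measure an error against the exact value determined by the true input and the vectors *currently stored*. The proofs use finitely many inequalities of the form $O^*(\epsilon)\le\Gamma^{-O(1)}$. They all hold if
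$$\epsilon\le\Gamma^{-C} \tag{3}$$
for a sufficiently large absolute constant $C$. We assume (3) from now on.

### 2.3 Parameters and the Penalized Objective

Table 1 defines the parameters. An inequality in the table means that the parameter is the largest power of two satisfying it. No parameter depends on $\epsilon$, and all parameters and their reciprocals are polynomially bounded.

**Table 1.** Parameters of the method and of its analysis.

| Role | Definition |
|---|---|
| optimality tolerance | $\tau\le\delta/4$ |
| penalty parameter | $\rho\le\delta^2/(100nR)$ |
| ratio-test tolerance | $\eta\le\tau\rho/(36n)$ |
| unit of progress | $\mu=3n\eta^2/\rho$ |
| bound on the number of pivots | $Q=\lceil 3R/\mu\rceil$ |
| weight used in a repair | $t_1\le\delta/(100n^4RQ)$ |
| repair threshold | $K=4n^2/t_1$ |
| bound on the reduced costs | $S=3n^2K/\rho$ |
| weight used in the clean-up | $t_2\le\delta/(100n^4S)$ |

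These choices give $t_2\le t_1$, $\mu\le1/(4n^2)$ and $Q=O(n^2R^2/\delta^4)$.

Variables will be allowed to become slightly negative, at a quadratic price:
$$f(x)=c^Tx+\sum_{j=1}^n\varphi(x_j),\qquad \varphi(\xi)=\frac{(\xi^-)^2}{2\rho}.$$

**Definition 1 (Safe point).** A vector $x$ is *safe* if $\|Ax-b\|_\infty\le\delta/2$, $x\ge-(\delta/2)\mathbf 1$ and $f(x)\le c^Tx^0+1/2$.

**Lemma 1 (Bounds at safe points).** *A safe $x$ satisfies $\|x\|_1\le R$, $f(x)-c^Tx^0\ge-2R$ and $\|x^-\|_1\le\delta/4$.*

*Proof.* Since $c^Tx\le f(x)$, condition (2) applies to $x$, and it also applies to $x^0$. Hence $|c^Tx|\le R$ and $|c^Tx^0|\le R$, and the first two claims follow. Moreover $\|x^-\|_2^2=2\rho(f(x)-c^Tx)\le6\rho R$. Therefore $\|x^-\|_1\le\sqrt{6n\rho R}\le\delta/4$. ∎

## 3 Stability Analysis of Basis Repair

A repair must turn an ill-conditioned basis into a well-conditioned one while keeping the current point nearly basic. For our analysis it must also preserve the progress made in $f$ and in the determinant. We first need a way to select columns.

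**Lemma 2 (Column selection).** *Let $w_1,\dots,w_n>0$ be weights such that all $w_j$ and $1/w_j$ are polynomially bounded. There is a procedure* Select$(w)$ *that uses $\mathrm{poly}(n)$ floating-point operations and returns a basis $\mathcal B$ whose exact tableau $T=B^{-1}A$ satisfies*
$$\sum_{i\in\mathcal B}\sum_{j=1}^n\Big(T_{ij}\frac{w_j}{w_i}\Big)^2\le4n^2. \tag{4}$$

*Proof sketch.* We use the greedy column removal of de Hoog and Mattheij [14] and Avron and Boutsidis [1]. A small regularization ensures that every matrix it inverts is well conditioned. The complete proof is in Appendix A.1.

Algorithm 1 combines this selection with the primal and dual pushes of Megiddo's crossover [18]. Its weights make each push direction nearly vanish outside the support of the vector being pushed. The entries outside that support can then be discarded at a small backward error.

> **Algorithm 1.** Crossover$(x,s,\mathcal B_0,t)$
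>
> 1. Set $\mathcal P\leftarrow\{j: x_j>\eta\}$ and $\mathcal D\leftarrow\{j:s_j>0\}$.
> 2. Set $w_j\leftarrow1/t$ on $\mathcal P$, $w_j\leftarrow t$ on $\mathcal D$, and $w_j\leftarrow1$ elsewhere. Multiply $w_j$ by $2n$ for every $j\in\mathcal B_0$.
> 3. Set $\mathcal B\leftarrow$ Select$(w)$ and $T\leftarrow B^{-1}A$.
> 4. *(Primal push)* If there is $j\in\mathcal P\setminus\mathcal B$, set $h\leftarrow e_j-T_{:,j}$ and zero its entries outside $\mathcal P$. Negate $h$ if $c^Th>0$. Set $x\leftarrow x+\theta h$ with the largest $\theta$ that keeps $x_i\ge\eta$ on $\mathcal P$. Go to 1.
> 5. *(Dual push)* If there is $i\in\mathcal D\cap\mathcal B$, set $h\leftarrow T_{i,:}^T$, with $h_i=1$, and zero its entries outside $\mathcal D$. Negate $h$ if $\mathbf 1^Th>0$. Set $s\leftarrow s+\theta h$ with the largest $\theta$ that keeps $s\ge0$. Go to 1.
> 6. Return $(x,s,\mathcal B)$.

After a push, the blocking coordinate is set exactly to its bound ($\eta$ or $0$). So is any coordinate that rounding has carried past that bound.

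**Lemma 3 (Crossover).** *Let $x$ be safe and $t\in\{t_1,t_2\}$. Let $s\ge0$ satisfy $\|s\|_1\le S$ and vanish wherever $x_j>\eta$. Then Algorithm 1 makes at most $n$ pushes, and its output $(x',s',\mathcal B)$ has the following properties.*

*(a) We have $x'_j\le\eta$ for $j\notin\mathcal B$, $s'\ge0$, and $s'_i=0$ for $i\in\mathcal B$.*

*(b) We have $(x')^-=x^-$, $\|x'\|_1\le R$ and $f(x')\le f(x)+O^*(\epsilon)$.*

*(c) We have $\|A(x'-x)\|_\infty\le11n^4Rt$. The vector $s'-s$ is within $21n^4St$ of the row space of $A$ in the maximum norm.*

*(d) Every selected basis satisfies $\|B^{-1}\|_F\le4n^2/t^2$.*

*(e) If $s=0$ and $x_j\le\eta$ for all $j\notin\mathcal B_0$, then $\|B^{-1}\|_F\le4n^2/t$ and $|\det B|\ge|\det B_0|$.*

*Proof sketch.* Each push shrinks $\mathcal P$ or $\mathcal D$, and by (4) the discarded entries have size at most $4n^2t$. The factor $2n$ in step 2 favors the old basis strongly enough that exchanging its columns cannot lower the determinant. The complete proof is in Appendix A.2.

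## 4 The Safeguarded Floating-Point Simplex

Algorithm 2 is a revised primal simplex method. As in EXPAND [9], a variable that leaves the basis keeps its current small value. As in composite methods [21], infeasible basic variables have modified costs, here in proportion to their violation. When no basic variable is negative, step 2 computes the usual reduced costs and step 5 is the first pass of Harris's test [12].

> **Algorithm 2.** Safeguarded floating-point primal simplex
>
> 1. Set $x\leftarrow x^0$ and let $\mathcal B$ be the identity basis.
> 2. *(Pricing)* Set $g_i\leftarrow c_i-x_i^-/\rho$ for $i\in\mathcal B$. Compute $y\leftarrow B^{-T}g$ and $r_j\leftarrow c_j-a_j^Ty$ for $j\notin\mathcal B$.
> 3. If $r_j\ge-\tau$ for all $j\notin\mathcal B$, go to 8.
> 4. Choose **any** $j\notin\mathcal B$ with $r_j<-\tau$, and compute $d\leftarrow B^{-1}a_j$.
> 5. *(Ratio test)* Call $i\in\mathcal B$ *blocking* if $d_i>0$, or if $d_i<0$ and $x_i<0$. Let $\theta$ be the minimum of $(x_i^++\eta)/|d_i|$ over the blocking indices, attained at $l$.
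> 6. *(Pivot)* Set $x\leftarrow x+\theta(e_j-d)$, then $x_l\leftarrow\min(x_l,\eta)$. Replace $l$ by $j$ in $\mathcal B$.
> 7. *(Repair)* If $\|B^{-1}\|_F>K$, replace $x$ and $\mathcal B$ by the output of Crossover$(x,0,\mathcal B,t_1)$. In either case, go to 2.
> 8. *(Clean-up)* Set $s_j\leftarrow r_j^+$ for $j\notin\mathcal B$ and $s_i\leftarrow x_i^-/\rho$ for $i\in\mathcal B$. Set $(x,s,\mathcal B)\leftarrow$ Crossover$(x,s,\mathcal B,t_2)$.
> 9. Return $\mathcal B$, $s$, and the vector $x^\circ$ obtained from $x$ by zeroing all entries that are at most $\eta$.

All tests are applied to computed values. The choice in step 4 may follow Bland's rule, Dantzig's rule, steepest edge, or an adversary.

### 4.1 Progress of a Single Pivot

We measure progress by the potential
$$\Phi(x,\mathcal B)=\frac{f(x)-c^Tx^0}{\mu}-\ln|\det B|.$$
It is evaluated exactly, at the stored vector $x$ and the true columns of $A$. The algorithm never computes it.

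**Lemma 4 (Pivot).** *Suppose that $x$ is safe, $x_i\le\eta$ for $i\notin\mathcal B$, and $\|B^{-1}\|_F\le2K$. If step 4 is reached, then a blocking index exists. Step 6 produces a vector $x'$ and a basis $\mathcal B'$ such that:*

*(a) $\|B'^{-1}\|_F$ is polynomially bounded, and $x'_i\le\eta$ for $i\notin\mathcal B'$;*

*(b) $A(x'-x)=O^*(\epsilon)$ and $x'\ge-(\delta/2)\mathbf 1$;*

*(c) $\Phi(x',\mathcal B')\le\Phi(x,\mathcal B)-\ln3$.*

*Proof.* The vectors $g,y,r,d$ are polynomially bounded and are computed with error $O^*(\epsilon)$. Since $c_j-g^Td=r_j$ and $\hat r_j<-\tau$, we have
$$c_j-g^T\hat d\le-\tau/2. \tag{5}$$

*The objective along the edge.* Let $\theta$ be the computed minimum in step 5, or $\infty$ if no index is blocking. For finite $\alpha\in[0,\theta]$, define the exact vector $x(\alpha)=x+\alpha(e_j-\hat d)$. Each ratio is computed from $x$ and $\hat d$ with relative error at most $3\epsilon$. So every blocking $i$ satisfies $\alpha|\hat d_i|\le x_i^++2\eta$. Consequently, each $i\in\mathcal B$ falls into one of two cases:

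- $x_i\ge0$ and $x_i(\alpha)\ge-2\eta$;
- $x_i<0$ and $|x_i(\alpha)-x_i|\le2\eta$.

In both cases
$$\varphi(x_i(\alpha))\le\varphi(x_i)+\varphi'(x_i)\,(x_i(\alpha)-x_i)+2\eta^2/\rho .$$
In the first case this holds because $\varphi(x_i)=\varphi'(x_i)=0$. In the second it holds because $\varphi'$ is $(1/\rho)$-Lipschitz. The entering variable increases, so its penalty does not. Summing over $i$, and using $g_i=c_i+\varphi'(x_i)$ and (5), we obtain
$$f(x(\alpha))\le f(x)-\alpha\tau/2+2\mu/3. \tag{6}$$
By Lemma 1, we also have $x(\alpha)\ge-(\delta/4+2\eta)\mathbf 1$.

*The step is bounded.* Suppose $\theta\ge2R$. Since $A(e_j-\hat d)=B(d-\hat d)=O^*(\epsilon)$, the point $x(2R)$ satisfies the three hypotheses of (2). Its $j$-th entry is at least $2R-\delta>R$, a contradiction. Hence $\theta<2R$, and a blocking index exists.

We have $x_l(\theta)\le\eta+O^*(\epsilon)$, so taking the minimum in step 6 changes $x_l$ by only $O^*(\epsilon)$. Thus $x'=x(\theta)+O^*(\epsilon)$, which proves (b).

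*The pivot element.* Let $p=|d_l|$ be its exact size. The ratio test gives $|\hat d_l|\ge(1-3\epsilon)\eta/\theta$. Since $\eta/\theta>\eta/(2R)$ and $\hat d_l-d_l=O^*(\epsilon)$, it follows that
$$p\ge\frac{\eta}{2\theta}\ge\frac{\eta}{4R}. \tag{7}$$
So $\mathcal B'$ is a basis, and $|\det B'|=p\,|\det B|$. The matrix $B'^{-1}$ arises from $B^{-1}$ by row operations with multipliers $1/d_l$ and $d_i/d_l$. These are polynomially bounded. The only new nonbasic variable is $x'_l\le\eta$, so (a) holds.

*The potential.* The function $f$ has a polynomially bounded Lipschitz constant near $x(\theta)$, so $f(x')\le f(x(\theta))+\mu/3$. By (6) and (7),
$$\frac{f(x')-f(x)}{\mu}\le1-\frac{\tau\eta}{4\mu p}=1-\frac{\tau\rho}{12n\eta\,p}\le1-\frac3p .$$
Therefore $\Phi$ changes by at most $1-3/p-\ln p$. This expression is largest at $p=3$, where it equals $-\ln3$. ∎

### 4.2 Termination and Correctness

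**Lemma 5 (Termination).** *Whenever Algorithm 2 reaches step 2 after $k$ pivots, the hypotheses of Lemma 4 hold, and*
$$\|Ax-b\|_\infty\le12(k+1)n^4Rt_1,\qquad\Phi(x,\mathcal B)\le1-k. \tag{8}$$
*Moreover, $k\le Q-2$.*

*Proof.* For $k=0$ we have $x=x^0+O^*(\epsilon)$ and $B=I$, so the hypotheses of Lemma 4 and (8) hold. Suppose they hold for some $k$. Lemma 1 and Hadamard's inequality give $\Phi\ge-2R/\mu-n^2$. Since $R/\mu\ge4n^2$, we obtain
$$k\le1+n^2+2R/\mu\le Q-2.$$

Suppose another pivot is made. By Lemma 4, it lowers $\Phi$ by at least $\ln3$ and adds at most $n^4Rt_1$ to the residual. The new point satisfies
$$\|Ax-b\|_\infty\le12Qn^4Rt_1\le\delta/8,\qquad x\ge-(\delta/2)\mathbf 1,\qquad f(x)-c^Tx^0\le\mu(1+n^2)\le\tfrac12 , \tag{9}$$
so it is safe.

By Lemma 4(a), the norm in step 7 is computed with error $O^*(\epsilon)$. If no repair is made, then $\|B^{-1}\|_F\le2K$, and the induction step is complete. Otherwise Lemma 3 applies, including part (e). The repair gives $\|B^{-1}\|_F\le K$ and keeps all nonbasic variables at most $\eta$. It leaves $x^-$ unchanged and adds at most $11n^4Rt_1$ to the residual. It raises $\Phi$ by at most $O^*(\epsilon)\le\ln3-1$. Hence (8) holds for $k+1$, and (9) still holds. ∎

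**Theorem 1 (Correctness).** *There is an absolute constant $C$ with the following property. Let (1) satisfy Assumption 1, and let $\epsilon\le(\delta/(nR))^C$. For every choice of entering variables, Algorithm 2 stops after $O(n^2R^2/\delta^4)$ pivots. Each iteration, including its repair, takes $\mathrm{poly}(n)$ operations, and so does the clean-up. Furthermore:*

*(I) Every basis formed satisfies $\|B^{-1}\|_F\le(nR/\delta)^{O(1)}$.*

*(II) Every basis held after step 6 or step 7 is feasible within $\delta$.*

*(III) There are $b',c'$ with $\|b'-b\|_\infty\le\delta$ and $\|c'-c\|_\infty\le\delta$ such that the returned basis is optimal for $(A,b',c')$. The returned $x^\circ$ is exactly its basic solution, and the returned $s$ is exactly its vector of reduced costs. Also, $\|x^\circ\|_1\le R$.*

*Proof.* Lemma 5 bounds the number of pivots. After step 6 or 7, zero all entries of $x$ that are at most $\eta$. The result is nonnegative and supported on $\mathcal B$. By (9) and Lemma 1, its residual is at most
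$$\delta/8+\delta/4+n\eta\le\delta. \tag{10}$$
This proves (II).

At step 8, let $y=B^{-T}g$ exactly. For $i\in\mathcal B$ we have $c_i-a_i^Ty=x_i^-/\rho=s_i$. For $j\notin\mathcal B$ we have $\hat r_j\ge-\tau$. Hence
$$\|s-(c-A^Ty)\|_\infty\le\tau+O^*(\epsilon)\le\delta/2. \tag{11}$$
Since $|g_i|\le1/\rho$, we have $|a_j^Ty|\le2mK/\rho$, and so $\|s\|_1\le S$. Every index with $x_i>\eta$ is basic and has $s_i=0$. Thus Lemma 3 applies to the clean-up. Together with Lemma 4(a), it gives (I).

After the clean-up, the residual of $x$ is still at most $12Qn^4Rt_1\le\delta/8$. So (10) shows that $b'=Ax^\circ$ is within $\delta$ of $b$. By (11) and Lemma 3(c), there is a vector $y'$ such that $c'=s+A^Ty'$ is within $\delta/2+21n^4St_2\le\delta$ of $c$. By Lemma 3(a), $x^\circ\ge0$ vanishes off $\mathcal B$, and $s\ge0$ vanishes on $\mathcal B$. These are the optimality conditions in (III). The bound on $\|x^\circ\|_1$ follows from Lemma 3(b). ∎

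*Remark 1.* A pivot bound valid for every pricing rule must grow as a power of $1/\delta$. On the Klee–Minty cube [16] with a sufficiently small $\delta=2^{-O(n)}$, Algorithm 2 can follow the usual exponentially long path.

Theorem 1 ties all tolerances and the precision to one parameter. Precision boosting therefore needs no search over pairs.

**Corollary 1 (Precision boosting).** *Let (1) have rational data of encoding length $L$ and satisfy Assumption 1 with $\delta=1/2$. Run Algorithm 2 with $\delta=2^{-2^k}$ for $k=0,1,\dots$, and check each returned basis exactly. Under every pricing rule, an optimal basis of (1) is found within $O(\log L)$ rounds.*

*Proof.* By Cramer's rule, a nonoptimal basis has a basic variable or a reduced cost that is at most $-2^{-\mathrm{poly}(L)}$. Perturbing $b$ and $c$ by $\delta$ changes this number by at most $2^{\mathrm{poly}(L)}\delta$. Once $2^k$ exceeds a polynomial in $L$, Theorem 1(III) excludes every such basis. ∎

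## 5 Certifying Arbitrary Linear Programs

We now drop Assumption 1. Let $A,b,c$ be rational with entries in $[-1,1]$, which can be arranged by scaling. We make no assumption on rank or feasibility. After negating rows we may take $b\ge0$. For $U,\Omega\ge1$, consider the big-$M$ problem
$$\min\Big\{\tfrac1\Omega c^Tx+\mathbf 1^T(u+v)\ \Big|\ Ax+u-v=b,\ \ \mathbf 1^Tx+z=U,\ \ x,u,v,z\ge0\Big\}. \tag{12}$$
It has $N=n+2m+1$ variables. Put $R=10NU$, and run Algorithm 2 on (12) with tolerance $\delta'=\delta/(3\Omega NR)$.

Write the output as $(x,u,v,z)$ and $(s_x,s_u,s_v,s_z)$. Define $y=\Omega(\mathbf 1-s_u)$ and $\pi=\Omega s_z$. These expressions, and the few sums and inner products tested below, are evaluated exactly. No linear system is solved exactly.

**Lemma 6 (Embedding).** *Problem (12) satisfies Assumption 1 for this $R$ and the tolerance $\delta'$. The output satisfies $\|y\|_\infty\le2\Omega$ and*
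$$\|c-A^Ty+\pi\mathbf 1-\Omega s_x\|_\infty\le\frac{\delta}{3U}, \tag{13}$$
$$c^Tx+\Omega\,\mathbf 1^T(u+v)+U\pi\le b^Ty+\frac{2\delta}3. \tag{14}$$
*If $u+v\ne0$, then $\|y\|_1\ge\Omega/2$. If $\pi>0$, then $\|x\|_1\ge U/2$.*

*Proof sketch.* The columns of $u$ and $v$ bound the dual solution. The backward errors in Theorem 1(III) therefore cause only a small duality gap. The complete proof is in Appendix A.3.

As in $\delta$-decision procedures [8], suppose first that the variables are bounded:
$$\min\{c^Tx\mid Ax=b,\ \mathbf 1^Tx\le U,\ x\ge0\}. \tag{15}$$
Following Neumaier and Shcherbina [19], every vector $y$ gives a rigorous lower bound on the objective over the feasible set:
$$\ell(y)=b^Ty+U\min\Big\{0,\ \min_j\,(c-A^Ty)_j\Big\}.$$
Feasible points have $c^Tx\le U$. Hence $\ell(y)>U$ proves that (15) is infeasible.

**Theorem 2 ($\delta$-completeness).** *Under every pricing rule, one run of Algorithm 2 with $O(\log(NU/\delta))$ bits and $\mathrm{poly}(NU/\delta)$ pivots yields one of the following:*

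- *a vector $y$ with $\ell(y)>U$, which proves that (15) is infeasible;*
- *a pair $(x,y)$ with $x\ge0$, $\|Ax-b\|_\infty\le\delta$, $\mathbf 1^Tx\le U+\delta$ and $c^Tx\le\ell(y)+\delta$.*

*Proof.* Take $\Omega=8U/\delta$. Theorem 1 gives the bounds on precision and pivots, and also $\mathbf 1^Tx\le U+\delta'$. By (13), $\ell(y)\ge b^Ty-U\pi-\delta/3$. With (14), this gives
$$c^Tx+\Omega\,\mathbf 1^T(u+v)\le\ell(y)+\delta .$$
If $\mathbf 1^T(u+v)\le\delta/2$, then $\|Ax-b\|_\infty\le\delta/2+\delta'\le\delta$, and the second outcome holds. Otherwise $\ell(y)\ge4U-(U+\delta')-\delta>U$. ∎

The certificates in [4] require $x$ to be exactly feasible. That is impossible for a vector of short floating-point numbers: the equations $x_1=1$ and $x_{i+1}=\tfrac34x_i$ force a significand of $\Omega(n)$ bits. In Theorem 2 only primal feasibility is relaxed. The lower bound and the proof of infeasibility refer to the original data.

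Without a bound on the variables, we obtain an exact answer for a nearby problem.

**Theorem 3 (Backward stability).** *Let (1) be any LP with rational entries in $[-1,1]$. Under every pricing rule, one run of Algorithm 2 with $O(\log(N/\delta))$ bits and $\mathrm{poly}(N/\delta)$ pivots yields one of the following, for some data $A',b',c'$ within $\delta$ of $A,b,c$ in every entry:*

- *an optimal primal-dual pair for $(A,b',c')$;*
- *a Farkas vector proving that $A'x=b'$, $x\ge0$ is infeasible;*
- *a ray $x\ge0$ with $A'x=0$ and $c'^Tx<0$, proving that the dual is infeasible.*

*Proof.* Let $M=2m+4$ and $U=\Omega=4M/\delta^2$. If $u=v=0$ and $\pi=0$, take $b'=Ax$ and $c'=A^Ty+\Omega s_x$. Then (13) and $s_x^Tx=0$ give the first outcome.

Otherwise, Lemma 6 gives $\max(\|x\|_1,\|y\|_1)\ge\Omega/2$. Dividing (14) by $\Omega$ shows that $\mathbf 1^T(u+v)+\pi\le2m+2$. Consequently,
$$\|Ax\|_\infty\le M,\qquad A^Ty\le M\mathbf 1,\qquad c^Tx-b^Ty\le1. \tag{16}$$
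We claim that at least one of the following holds:

(i) $\|y\|_1\ge M/\delta$ and $-b^Ty<\delta\|y\|_1$;

(ii) $\|x\|_1\ge M/\delta$ and $c^Tx<\delta\|x\|_1$.

Suppose $\|x\|_1\ge\Omega/2$ and (ii) fails. Then (16) gives $\|y\|_1\ge b^Ty\ge\delta\Omega/2-1\ge M/\delta$, so (i) holds. The case $\|y\|_1\ge\Omega/2$ is symmetric.

In case (i), let $\sigma$ be the sign vector of $y$. Take $A'=A-\delta\sigma\mathbf 1^T$ and $b'=b+\delta\sigma$. Then $A'^Ty\le0$ and $b'^Ty>0$, which is the second outcome. In case (ii), take $A'=A-(Ax)\mathbf 1^T/\|x\|_1$ and $c'=c-\delta\mathbf 1$. This gives the third outcome. ∎

## 6 The Cost of Following the Exact Path

Algorithm 2 does not try to imitate the exact simplex method. The following family shows that logarithmic precision would be impossible if it did. For $k\ge2$ and $\beta\in[1/2,3/4]$, minimize $-\sum_{i=1}^kx_i$ subject to $x\ge0$ and
$$x_1\le\beta,\qquad \tfrac12x_i-\tfrac34x_{i-1}\le\tfrac18,\qquad\tfrac12x_i+\tfrac34x_{i-1}\le\tfrac34\qquad(2\le i\le k). \tag{17}$$
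Add slack variables, numbered after $x_1,\dots,x_k$. Then $n=3k-1$, and Assumption 1 holds with $R=O(n)$. So Algorithm 2 needs $O(\log n)$ bits for any fixed $\delta$.

**Proposition 1 (Precision lower bound).** *Starting from the slack basis of (17), the exact simplex method with Bland's rule reaches a basis with $\|B^{-1}\|_F\ge(3/2)^{k-1}$ after $k$ pivots. A deterministic algorithm that rounds its input to $q$ bits reproduces these pivots only for a set of $\beta$ of measure at most $2^q(2/3)^{k-1}$.*

*Proof.* We show by induction that pivot $i$ brings $x_i$ into the basis, with $x_1=\beta$ and
$$x_i=\min\big\{\tfrac14+\tfrac32x_{i-1},\ \tfrac32-\tfrac32x_{i-1}\big\}\in(0,\tfrac78].$$
Before pivot $i$, all rows containing $x_i$ have basic slacks. So $x_i$ has reduced cost $-1$, and it is the nonbasic variable of smallest index. Increasing it leaves $x_1,\dots,x_{i-1}$ fixed. The two rows containing $x_{i+1}$ do not block while $x_i\le7/8$. This proves the formula.

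For the basis reached after $k$ pivots, $x_k$ is an affine function of $\beta$ with slope $\pm(3/2)^{k-1}$. This slope is an entry of $B^{-1}$. Since $0<x_k<1$, each such basis is reached only for $\beta$ in an interval of length at most $(2/3)^{k-1}$. Rounding leaves at most $2^q$ possible values of $\beta$, and each determines one pivot sequence. ∎

Reproducing the exact path for even half of the values of $\beta$ therefore takes $\Omega(n)$ bits. All $k$ pivot elements equal $1$ or $1/2$, and all entering reduced costs equal $-1$. Thresholds on these two quantities alone thus cannot keep the bases well conditioned.

## 7 Conclusion

We have shown that the precision needed by a simplex method can be fixed from the dimensions and the tolerance, whatever the conditioning of the matrix and whatever the pricing rule. A single potential, made of the penalized objective and the logarithm of the basis determinant, controls degeneracy, small pivots and rounding errors together. It also bounds the number of pivots polynomially in the dimensions and $1/\delta$.

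The result has three limitations. The constant $C$ is large and has not been optimized, so the theorems do not certify double precision on practical instances. The guaranteed backward error is a fixed power of $\epsilon$, whereas for linear systems it is proportional to $\epsilon$. Finally, a repair may exchange several columns at once. It remains open whether a backward error proportional to $\epsilon$ can be achieved, and whether repairs can be replaced by single pivots between nearly feasible, well-conditioned bases.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

In exact arithmetic, a basis with a small tableau can also be found by exchanges that increase the determinant [17]. We use column removal because it keeps the intermediate matrices well conditioned.

Let $Z$ have columns $z_j=w_ja_j$, and let $w_{\min}=\min_jw_j$. Since $A$ contains the identity, $ZZ^T\succeq w_{\min}^2I$. For an index set $J$, put $G_J=\sum_{j\in J}z_jz_j^T$ and define
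$$F(J)=\operatorname{tr}\big(G_J^{-1}ZZ^T\big),\qquad F_\zeta(J)=\operatorname{tr}\big((G_J+\zeta I)^{-1}ZZ^T\big),\qquad\zeta=\frac{w_{\min}^2}{40n^3}.$$
Set $F(J)=\infty$ if $G_J$ is singular. Then $F_\zeta\le F$ and $F\ge m\ge1$. The matrix $G_J+\zeta I$ and its inverse are polynomially bounded for every $J$. Hence $F_\zeta(J)$ can be computed with error $O^*(\epsilon)\le1/(20n)$.

The procedure starts with $J=\{1,\dots,n\}$, for which $F(J)=m$. While $|J|>m$, it removes an index $j$ that minimizes the computed value of $F_\zeta(J\setminus\{j\})$. We prove by induction that each removal multiplies $F$ by at most
$$\Big(1+\frac1{|J|-m}\Big)\Big(1+\frac1n\Big).$$
The product of all these factors with the initial value $m$ is at most $3m(n-m+1)\le3n^2$.

Write $G=G_J$, $\lambda_j=z_j^TG^{-1}z_j\le1$ and $\gamma_j=z_j^TG^{-1}ZZ^TG^{-1}z_j\ge0$. If $\lambda_j<1$, the Sherman–Morrison formula gives
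$$F(J\setminus\{j\})=F(J)+\frac{\gamma_j}{1-\lambda_j}.$$
We have $\sum_{j\in J}\gamma_j=F(J)$ and $\sum_{j\in J}(1-\lambda_j)=|J|-m$. So some removal has value at most
$$F^*=F(J)\Big(1+\frac1{|J|-m}\Big)\le3n^2.$$
The set $J'$ actually chosen therefore satisfies $F_\zeta(J')\le(1+\frac1{10n})F^*\le4n^2$.

It follows that the smallest eigenvalue of $G_{J'}+\zeta I$ is at least $w_{\min}^2/(4n^2)=10n\zeta$. Hence $G_{J'}\succeq(1-\frac1{10n})(G_{J'}+\zeta I)$, and
$$F(J')\le\frac{1+1/(10n)}{1-1/(10n)}\,F^*\le\Big(1+\frac1n\Big)F^*.$$
This completes the induction. At the end, $|J|=m$ and $F(J)$ is finite, so $J$ is a basis. For this basis, $F(J)=\|Z_J^{-1}Z\|_F^2$ is the left side of (4). ∎

### A.2 Proof of Lemma 3

The sets $\mathcal P$ and $\mathcal D$ are initially disjoint. A primal push changes $x$ only on $\mathcal P$ and removes at least one index from it. A dual push does the same for $s$ and $\mathcal D$. We show below that all steps are finite. Hence there are at most $n$ pushes, and the stopping condition gives (a). Entries of $x$ that move remain at least $\eta$, so $x^-$ never changes.

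**Conditioning.** The ratio of two weights is at most $2n/t^2$, and at most $2n/t$ if $s=0$. Since $B^{-1}$ is a submatrix of $T$, inequality (4) gives (d) and the first claim of (e). In particular, $T$ is computed with error $O^*(\epsilon)$.

**The discarded entries.** By (4), $|T_{ij}|\le2n\,w_i/w_j$. If $j\in\mathcal P$ and $i\notin\mathcal P$, then $w_i/w_j\le2nt$. The same holds if $i\in\mathcal D$ and $j\notin\mathcal D$. So the exact value of every discarded entry has size at most $4n^2t$.

The direction $\hat h$ actually used is therefore within $5n^2t$, in the maximum norm, of a vector in the kernel of $A$ (primal push) or in its row space (dual push). It is polynomially bounded, and one of its entries equals $\pm1$.

The ratios defining $\theta$ are computed from stored numbers with relative error at most $3\epsilon$. Once $\theta$ is known to be polynomially bounded, the stored result of a push differs from the exact push along $\hat h$ by $O^*(\epsilon)$. This includes the effect of setting coordinates to their bounds.

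**Primal pushes.** The choice of sign gives $c^T\hat h\le O^*(\epsilon)$. We show by induction that each push has $\theta<2R$, changes $Ax$ by at most $11n^3Rt$ in the maximum norm, and raises $c^Tx$ by at most $O^*(\epsilon)$.

For $0\le\alpha\le\min(\theta,2R)$ we have $\|\alpha A\hat h\|_\infty\le10n^3Rt$. The input was safe and $11n^4Rt\le\delta/4$. By the induction hypothesis, $x+\alpha\hat h$ satisfies the hypotheses of (2). Its $j$-th entry $x_j\pm\alpha$ therefore lies in $[\eta,R]$, as does $x_j$. This excludes $\alpha=2R$, so $\theta<2R$. Adding the rounding error completes the induction step.

Summing over the pushes proves the bound on $f$ in (b) and the first part of (c). The bound $\|x'\|_1\le R$ follows from (2).

**Dual pushes.** The choice of sign gives $\mathbf 1^T\hat h\le O^*(\epsilon)$. Since one entry is $\pm1$, some entry of $\hat h$ is at most $-1/(2n)$. Hence $\theta\le2n\|s\|_1$.

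Inductively, each push raises $\|s\|_1=\mathbf 1^Ts$ by at most $O^*(\epsilon)$, so $\|s\|_1\le2S$ throughout. The change in $s$ is therefore within
$$4nS\cdot5n^2t+O^*(\epsilon)\le21n^3St$$
of the row space. Summing over the pushes proves the second part of (c).

**The determinant.** Under the hypotheses of (e), the final set $\mathcal P$ lies in both $\mathcal B_0$ and $\mathcal B$. Let $k=|\mathcal B_0\setminus\mathcal B|$. In the last call of Select, the indices in $\mathcal B_0\setminus\mathcal B$ have weight $2n$, and those in $\mathcal B\setminus\mathcal B_0$ have weight $1$. With $Z$ as in Appendix A.1,
$$\big|\det\big(Z_{\mathcal B}^{-1}Z_{\mathcal B_0}\big)\big|=(2n)^k\,\frac{|\det B_0|}{|\det B|}.$$
All but $k$ columns of $Z_{\mathcal B}^{-1}Z_{\mathcal B_0}$ are unit vectors. By (4), the other $k$ have Euclidean norm at most $2n$. Hadamard's inequality bounds the left side by $(2n)^k$. Hence $|\det B_0|\le|\det B|$. ∎

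### A.3 Proof of Lemma 6

The columns of $(u,z)$ form the identity, and their basic solution has cost at most $m$. Consider a point satisfying the hypotheses of (2) for problem (12). The last row gives $\|(x,z)\|_1\le U+2n+3$. The bound on the objective then gives $\|(u,v)\|_1\le5m+1+\|x\|_1$. The total is at most $2U+4n+5m+7\le R$, so Assumption 1 holds.

Let $\bar A$ and $\bar c$ be the matrix and cost vector of (12), and let $X=(x,u,v,z)$ be the output. By Theorem 1, $X$ and $s$ are nonnegative and complementary, $\|X\|_1\le R$, and $X$ has residual at most $\delta'$. Moreover, $s$ is within $\delta'$ of $\bar c-\bar A^TY$ for some vector $Y$.

The columns of $(u,z)$ show that $Y$ is within $\delta'$ of $(y,-\pi)/\Omega$. With $\xi=N\delta'=\delta/(3\Omega R)$, we obtain
$$\Big\|s-\bar c+\tfrac1\Omega\bar A^T(y,-\pi)\Big\|_\infty\le(m+2)\delta'\le\xi. \tag{18}$$
The $x$-part of (18) implies (13). The $v$-part gives $y_i/\Omega\ge-1-\xi$, while $s_u\ge0$ gives $y_i\le\Omega$. Thus $\|y\|_\infty\le2\Omega$.

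If $u_i>0$, complementarity gives $y_i=\Omega$. If $v_i>0$, it gives $y_i\le-(1-\xi)\Omega$. If $\pi>0$, then $z=0$ and $\|x\|_1\ge U-\delta'$. This proves the last two claims of the lemma.

If $\pi>0$, some $x_j$ is positive, so $(s_x)_j=0$. Then (18) gives $\pi/\Omega\le1+2m+\xi\le N$, and this bound is trivial if $\pi=0$. Multiplying (18) by $X$ and using the residual bound, we get
$$0=s^TX\ \ge\ \bar c^TX-\frac{b^Ty-U\pi}{\Omega}-(2m+N)\delta'-\xi R\ \ge\ \bar c^TX-\frac{b^Ty-U\pi}{\Omega}-2\xi R .$$
Since $2\Omega\xi R=2\delta/3$, multiplying by $\Omega$ gives (14). ∎
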